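# HIDDEN MARKOV PERSUASION: A COMPLEXITY DICHOTOMY, AND AN APPROXIMATION SCHEME WITH RECEIPTS AND REWARD ADJUSTMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that recruits clients through rewards and disclosure can plan by linear programming if each hidden network condition is drawn afresh from a public state. We study planning when the hidden condition itself follows a known Markov chain and clients see all earlier signals.

First, suppose that participation does not affect the chain and costs are never published. We classify all monotone participation responses. Full disclosure maximizes participation for convex responses, and silence does so for concave ones. For every other response, approximating the best participation rate within some constant is PSPACE-hard. This covers logit clients and the dynamic information provision model of Renault, Solan, and Vieille, for which we also prove that optimality of the greedy policy is undecidable.

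Second, suppose that each participant's cost is published through an unbiased receipt from a fixed finite alphabet, and that paid rewards may be adjusted up or down by $\epsilon$ per arrival on average. For fixed $\epsilon$, a polynomial time algorithm then meets the participation target and pays within $\epsilon$ per arrival of the best flat reward mechanism. Transitions may depend arbitrarily on participation and need not mix. Neither receipts nor adjustments can be dropped in general unless P = PSPACE.

## 1 Introduction

In online federated learning (OFL), a server often knows more about communication conditions than an arriving client does. MOVE (Anonymous, 2027) uses this advantage to sustain participation at low payment. It shows that posteriors on two conditions suffice, which reduces planning to small linear programs. The reduction relies on each condition being drawn afresh from a public state, so that a signal tells later clients nothing useful.

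Congestion and link quality, however, can remain hidden for many arrivals, and pairwise posteriors then lose optimality. For example, let two fair signs $U,U'$ stay fixed for three arrivals whose costs are determined by $U$, $U'$, and $UU'$. Any posterior on two conditions reveals one of these costs, so it is worse than silence under a strictly concave response. We ask whether any efficient planning method survives.

Without payments, this is the dynamic disclosure problem of Ely (2017) and Renault et al. (2017). The latter describe a general characterization as out of reach and ask when a greedy policy is optimal.

Three obstacles arise. *(i) The server sees everything.* Hardness proofs for partially observable control hide a test from the controller, which is impossible here. *(ii) The server may control nothing.* With exogenous transitions, its choices can be recorded only in the clients' beliefs. *(iii) Beliefs need not forget.* Without mixing, an algorithm cannot simply truncate the history.

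Our main contributions are:

- We prove a dichotomy over all monotone responses for exogenous chains with unpublished costs. Outside the convex and concave cases, constant error approximation is PSPACE-hard, even if small reward adjustments are allowed.
- We prove that the discounted value of Renault et al. (2017) is PSPACE-hard to approximate, and that optimality of their greedy policy is undecidable. Hardness extends to Markov chain games with two actions per player.
- We give an approximation scheme for arbitrary controlled chains using cost receipts and small reward adjustments. Its exponent $\widetilde O(\epsilon^{-2})$ is nearly optimal under the Exponential Time Hypothesis (ETH).

## 2 Related Work

**Markov Persuasion.** Planning for myopic receivers is tractable when hidden information is redrawn at each step (Gan et al., 2022; Wu et al., 2022; Anonymous, 2027). Gan et al. (2025) handle farsighted agents when past states become public. They note PSPACE-hardness otherwise, because the agent must then solve a partially observable control problem. Our clients solve no control problem. Iyer et al. (2023) study lagged observation of ergodic chains. Static public persuasion is NP-hard to approximate (Dughmi & Xu, 2017).

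**Dynamic Disclosure.** Renault et al. (2017) prove that greedy disclosure is optimal for two states and can fail for three. Later structural results cover two states with several actions (Ashkenazi-Golan et al., 2022) and random revelation of the state (Lehrer & Shaiderman, 2025). Markov chain games have a value (Renault, 2006), but even small examples resist explicit solution (Hörner et al., 2010).

Table 1: Comparison of representative studies.

| Work | Outside information about past conditions | Result |
|---|---|---|
| MOVE | Irrelevant given the public state | Linear programs, sublinear regret |
| Gan et al. (2025) | Revealed after each step | Efficient approximation |
| Iyer et al. (2023) | Revealed with a lag | Approximation under ergodicity |
| Renault et al. (2017) | None | Greedy is optimal in special cases |
| Theorems 1 and 2 | None | PSPACE dichotomy, undecidability |
| Theorem 3 | Noisy costs of participants | Approximation with adjustments |

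**Techniques.** Our reduction starts from Condon et al. (1997). It borrows the hidden random clause of Papadimitriou & Tsitsiklis (1987), reservoir sampling (Vitter, 1985), a quadratic form in the spirit of Motzkin & Straus (1965), and the smoothing argument of Leshno et al. (1993). Madani et al. (2003) use probabilistic automata to prove undecidability in planning. The entropy argument behind our algorithm follows Aumann & Maschler (1995) and, most closely, Sharan et al. (2018).

## 3 Participation Control with Hidden Dynamics

### 3.1 System Model

An instance has $N$ arrivals, a set $\Omega$ of $m\ge2$ conditions, an initial law $\lambda$, a kernel $P(\cdot\mid\tau,a)$, and costs $\kappa:\Omega\to(0,1)$. All data are rational and commonly known, and $N$ is given in unary. There is no public network state. The chain is *exogenous* if $P$ does not depend on $a$.

Clients follow a nondecreasing response $F:\mathbb R\to[0,1]$. Examples are the logit response and the *threshold* response $F(w)=\mathbf 1\{w\ge0\}$.

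The server commits to a base reward $\gamma\in[\underline\gamma,\overline\gamma]\subseteq[0,1]$ and a policy. Arrival $n$ has four steps.

1. The server observes $\tau_n$. It writes in a public log a finitely valued random signal, which may depend on everything it has seen.
2. It offers $\gamma+b_n$, where the signed *adjustment* $b_n$ is determined by the current log $\mathcal F_n$.
3. The client forms $\bar\kappa_n=\mathbb E[\kappa(\tau_n)\mid\mathcal F_n]$ and participates ($a_n=1$) with probability $F(\gamma+b_n-\bar\kappa_n)$.
4. The action is logged, and $\tau_{n+1}\sim P(\cdot\mid\tau_n,a_n)$.

In the *opaque* model, nothing else is logged. In the *audited* model, each participation also logs a receipt $o_n$ from a finite set $\mathcal O\subset[0,1]$. The receipt is drawn independently from a known law that depends on $\tau_n$ and has mean $\kappa(\tau_n)$. One random bit is enough. In the *fully audited* model, every arrival produces a receipt.

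### 3.2 Problem Formulation

Participation, payment, and adjustment volume are
$$J=\mathbb E\sum_na_n,\qquad C=\mathbb E\sum_na_n(\gamma+b_n),\qquad D=\mathbb E\sum_na_n|b_n|.$$
Declined offers do not count toward $D$. Let $D^+\le D$ count positive adjustments only. A mechanism is *flat* if all $b_n=0$. The benchmark is
$$\mathbf{P1}:\qquad C^*=\inf\{C:\ \text{the mechanism is flat and }J\ge q_{\min}N\},$$
with $\inf\emptyset=\infty$. We omit MOVE's Bayes benefit constraint, which caps participation at its no disclosure level for the same reward. Silent mechanisms are already among those compared in $\mathbf{P1}$.

## 4 Framework for Hidden Markov Persuasion

### 4.1 Recording Choices in Beliefs

For random variables $U,U'\in[-1,1]$, let $u,u',c$ be the means of $U,U',UU'$ given information $\mathcal G$. Define
$$\Delta(U,U'\mid\mathcal G)=1-u^2-u'^2+2c^2 .$$
For independent fair signs, this loss vanishes if exactly one sign is revealed. Which one is the server's choice.

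**Lemma 1.** *(i) $\Delta\ge(1-\max\{|u|,|u'|\})/3\ge0$. (ii) If $|u'|\le1/4$, then $\Delta\ge u'^2$.*

A *stochastic formula* has $M$ clauses with three literal slots each, over variables $v_1,\dots,v_k$ that are set in order. Each variable is either *random*, set by a fair coin, or *existential*, set by a player who sees the earlier values. We use the clause form of the theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$.

**Fact 1** (Condon et al., 1997). *For some constant $\delta\in(0,1)$, it is PSPACE-hard to distinguish YES formulas, where some strategy satisfies all clauses with probability one, from NO formulas, where every strategy violates at least $\delta M$ clauses in expectation.*

Let $v_j$ occupy $d_j\ge1$ slots. We build an exogenous chain $\theta_1,\dots,\theta_{k+1}$ with $O(M)$ values per round.

**Round $j\le k$.** Nature gives a *mark* to each of the two literals of $v_j$. If $v_j$ is existential, the marks are independent fair signs. If it is random, nature draws its value, marks the false literal $1$, and marks the true literal $0$. The state $\theta_j$ consists of these marks and a register, initially empty.

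*After* the round, with probability $d_j/(d_1+\dots+d_j)$, nature overwrites the register with a uniform slot of $v_j$ and the mark of that slot's literal. The server must therefore speak before it knows whether a mark will be stored.

**Round $k+1$.** Suppose the register holds slot $i$ of clause $K$, with mark $Z$. Nature draws a uniform $g\in\{\pm1\}^3$, an independent fair sign $X$, and $Y\in\{1,-1/5\}$ with conditional mean $(2-3g_iZ)/5$. Put $A=(K,g)$ and $\theta_{k+1}=(A,X,Y)$.

A *disclosure* is an increasing sequence $\mathcal G_j\subseteq\sigma(\xi,\theta_1,\dots,\theta_j)$, where $\xi$ is independent randomness. Let $\Delta_j$ be the loss of the two marks given $\mathcal G_j$, and let $\Delta_{k+1}=\Delta(X,Y\mid\mathcal G_{k+1})$. With $H$ the power of two in $[8M,16M)$, the total loss is
$$\mathcal L=\sum_{j\le k}d_j\,\mathbb E\Delta_j+H\,\mathbb E\Delta_{k+1}+H\,\mathbb E\Big[1-\sum_e\Pr(A=e\mid\mathcal G_{k+1})^2\Big].\tag{1}$$

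**Lemma 2.** *For a YES formula, some disclosure has $\mathcal L=0$. For a NO formula, every disclosure has $\mathcal L\ge\delta M/630$.*

### 4.2 From Squares to Participation

The loss (1) is a constant plus signed squares of posterior means. The next lemma emulates both signs by groups of clients.

**Lemma 3.** *Let $p:(0,1)\to[0,1]$ be nonincreasing and neither convex nor concave, and let $\eta>0$. There are rationals $\alpha,\zeta>0$ with the following property. For each $\varsigma\in\{\pm1\}$, there are finitely many rational affine maps $z_r:[-1,1]\to(\zeta,1-\zeta)$ and a rational affine $\varphi$ such that*
$$\Big|\alpha\sum_rp\big(z_r(u)+t_r\big)+\varphi(u)-\varsigma u^2\Big|\le\eta\qquad\text{for all }|u|\le1,\ |t_r|\le\zeta.$$

### 4.3 Block Signaling with Receipts

For the algorithm, split the arrivals into blocks of length $\ell$. The server reveals the current condition at the start of every block except the first. At each arrival it also announces a *margin* $w$ from the $h$-grid $\mathcal W$ on $[-1,1]$ and sets $b_n=w+\bar\kappa_n-\gamma$. The client then participates with probability $F(w)$.

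The *record* $x$ lists the condition revealed in the current block, if any, and the block's earlier margins, actions, and receipts. The triple $(x,\tau,w)$ determines the law $\mathsf P_n(x',\tau'\mid x,\tau,w)$ of the next record and condition. A *flow* is a family $q_n(x,\tau,w)\ge0$ with
$$\sum_wq_1(\emptyset,\tau,w)=\lambda(\tau),\qquad\sum_{w'}q_{n+1}(x',\tau',w')=\sum_{x,\tau,w}q_n(x,\tau,w)\,\mathsf P_n(x',\tau'\mid x,\tau,w).$$
Define
$$J(q)=\sum_{n,x,\tau,w}F(w)\,q_n(x,\tau,w),\qquad C(q)=\sum_{n,x,\tau,w}F(w)\big(w+\kappa(\tau)\big)q_n(x,\tau,w),$$
$$D_\gamma(q)=\sum_{n,x,w}F(w)\Big|\sum_\tau\big(w+\kappa(\tau)-\gamma\big)q_n(x,\tau,w)\Big|.$$
For each $\gamma$, we obtain a linear program:
$$\mathbf{P2}:\qquad\min_{\text{flows }q}\ C(q)\quad\text{s.t.}\quad J(q)\ge q_{\min}N,\quad D_\gamma(q)\le\epsilon N.$$

**Lemma 4.** *(i) Every flow is implemented by a mechanism with $(J,C,D)=(J(q),C(q),D_\gamma(q))$.*

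*(ii) In the audited model, every flat mechanism with reward $\gamma^*$, participation $J$, and payment $C$ yields a flow with $J(q)=J$, $C(q)\le C+hN$, and*
$$D_\gamma(q)\le\Big(h+|\gamma-\gamma^*|+\sqrt{\ln m/(2\ell)}\Big)N.$$
*If $\ell\ge N$, this holds without the square root term and without receipts.*

**Algorithm 1: Block Signaling**

*Input:* an audited instance, $q_{\min}$, and $\epsilon\le1/2$ with $1/\epsilon$ an integer.

1. Set $h=\epsilon/4$ and $\ell=\lceil2\epsilon^{-2}\ln m\rceil$.
2. Solve $\mathbf{P2}$ for each $\gamma$ on an $h$-grid of $[\underline\gamma,\overline\gamma]$.
3. If no program is feasible, report $C^*=\infty$.
4. Otherwise take the cheapest solution, and draw margins with probabilities $\rho_n(w\mid x,\tau)\propto q_n(x,\tau,w)$.

## 5 Theoretical Analysis

### 5.1 Complexity without Receipts

**Theorem 1.** *Fix a nondecreasing $F$ and a rational reward $\gamma\in(0,1]$, and let $p(z)=F(\gamma-z)$ on $(0,1)$. Consider opaque instances with exogenous chains.*

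*(i) Among flat mechanisms with reward $\gamma$, full disclosure maximizes $J$ if $p$ is convex, and silence maximizes $J$ if $p$ is concave.*

*(ii) Otherwise there is a constant $\epsilon_0>0$ for which it is PSPACE-hard to distinguish the following cases.*

- *YES: some flat mechanism with reward $\gamma$ has $J\ge q_{\min}N$.*
- *NO: every mechanism with base reward $\gamma$ and $D^+\le\epsilon_0N$ has $J\le(q_{\min}-\epsilon_0)N$.*

*If $\gamma\in[\underline\gamma,\overline\gamma]$, it is also PSPACE-hard to distinguish $C^*\le\gamma q_{\min}N$ from $C^*\ge(\gamma+\epsilon_0)q_{\min}N$.*

*(iii) The YES/NO problem lies in PSPACE if $F$ can be evaluated at rationals to $r$ bits in space polynomial in $r$.*

Thus the YES/NO problem is PSPACE-complete for threshold clients, and for logit clients at every fixed rational temperature, at every rational reward in $(0,1)$.

With threshold clients and an infinite discounted horizon, the opaque exogenous model is that of Renault et al. (2017). A related model is the zero-sum *Markov chain game* (Renault, 2006), in which one player observes an exogenous chain, both observe actions, and payoffs are not announced.

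**Corollary 1.** *For irreducible chains, each of the following is PSPACE-hard to approximate within some additive constant:*

1. *the normalized discounted value of Renault et al. (2017), with the discount factor as part of the input;*
2. *the long-run value of a Markov chain game with two actions per player and payoffs in $[-1,1]$.*

A *greedy* policy stays silent when the client would participate anyway. Otherwise it uses two messages that maximize the current participation probability.

**Theorem 2.** *In the model of Renault et al. (2017), with a rational irreducible chain and discount factor $2/3$, it is undecidable whether a greedy policy is optimal from a given initial law.*

### 5.2 Approximation Guarantee with Receipts

**Theorem 3.** *Consider the audited model with any kernel $P$ and any nondecreasing $F$ whose values on $\mathcal W$ are given rationals. Algorithm 1 either correctly reports $C^*=\infty$ or returns a mechanism with*
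$$J\ge q_{\min}N,\qquad C\le C^*+\epsilon N,\qquad D\le\epsilon N.$$
*On inputs of length $I$, it runs in time $\mathrm{poly}(I)\cdot m^{O(\epsilon^{-2}\log(|\mathcal O|/\epsilon))}$.*

*If the model is fully audited, the chain is exogenous, and $F$ is $L_p$-Lipschitz, the returned mechanism can instead be flat, with $J\ge(q_{\min}-L_p\epsilon)N$ and $C\le C^*+(2+L_p)\epsilon N$.*

For irrational responses such as the logit, using $r$ bits of precision adds $O(N^22^{-r})$ to each error.

Theorem 1 shows that these guarantees require receipts unless P = PSPACE. The next result addresses the running time and the need for adjustments.

**Theorem 4.** *Consider threshold clients, reward $1/2$, and one-bit receipts, in either audited model.*

*(i) When $\epsilon$ is part of the input, the first task in Theorem 3 is PSPACE-hard, even for exogenous chains. Under ETH, it cannot be solved in time $I^{O(\epsilon^{-2+c})}$ for any $c>0$.*

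*(ii) For participation dependent transitions and every fixed $\epsilon\in(0,1/2)$, it is PSPACE-hard to distinguish whether some flat mechanism has $J\ge(1-\epsilon)N$ or every flat mechanism has $J\le\epsilon N$.*

## 6 Conclusion

When hidden conditions evolve exogenously and costs stay unpublished, the best disclosure rule is either trivial or PSPACE-hard to approximate. Cost receipts limit how much the server's secrets can affect cost estimates, and small reward adjustments absorb the remaining effect. Together they restore polynomial time planning at any fixed accuracy.

Our results concern planning in a known model and give no regret bound. The hardness constants are small, and Algorithm 1 establishes tractability rather than practical efficiency.

## References

Anonymous. MOVE: Learning Markov Persuasion for Online Federated Learning. Submitted to *ICLR*, 2027.

G. Ashkenazi-Golan, P. Hernández, Z. Neeman, and E. Solan. Markovian Persuasion with Two States. arXiv:2209.06536, 2022.

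R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

V. Blondel and V. Canterini. Undecidable Problems for Probabilistic Automata of Fixed Dimension. *Theory of Computing Systems*, 36, 2003.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random Debaters and the Hardness of Approximating Stochastic Functions. *SIAM Journal on Computing*, 26(2), 1997.

I. Dinur. The PCP Theorem by Gap Amplification. *Journal of the ACM*, 54(3), 2007.

S. Dughmi and H. Xu. Algorithmic Persuasion with No Externalities. In *EC*, 2017.

J. Ely. Beeps. *American Economic Review*, 107(1), 2017.

J. Gan, R. Majumdar, G. Radanovic, and A. Singla. Bayesian Persuasion in Sequential Decision-Making. In *AAAI*, 2022.

J. Gan, R. Majumdar, D. Mandal, and G. Radanovic. Stochastic Principal-Agent Problems: Computing and Learning Optimal History-Dependent Policies. In *NeurIPS*, 2025.

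J. Hörner, D. Rosenberg, E. Solan, and N. Vieille. On a Markov Game with One-Sided Information. *Operations Research*, 58(4), 2010.

R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

K. Iyer, H. Xu, and Y. Zu. Markov Persuasion Processes with Endogenous Agent Beliefs. arXiv:2307.03181, 2023.

E. Lehrer and D. Shaiderman. Markovian Persuasion with Stochastic Revelations. *Games and Economic Behavior*, 154, 2025.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function. *Neural Networks*, 6(6), 1993.

O. Madani, S. Hanks, and A. Condon. On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems. *Artificial Intelligence*, 147, 2003.

T. Motzkin and E. Straus. Maxima for Graphs and a New Proof of a Theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

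C. Papadimitriou and J. Tsitsiklis. The Complexity of Markov Decision Processes. *Mathematics of Operations Research*, 12(3), 1987.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

J. Renault. The Value of Markov Chain Games with Lack of Information on One Side. *Mathematics of Operations Research*, 31(3), 2006.

J. Renault, E. Solan, and N. Vieille. Optimal Dynamic Information Provision. *Games and Economic Behavior*, 104, 2017.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a Short Memory. In *STOC*, 2018.

J. Vitter. Random Sampling with a Reservoir. *ACM Transactions on Mathematical Software*, 11(1), 1985.

J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. Jordan, and H. Xu. Sequential Information Design: Markov Persuasion Process and Its Efficient Reinforcement Learning. In *EC*, 2022.

## A Appendix

### A.1 Proof of Lemma 1

Taking conditional means in $(1\pm U)(1\pm U')\ge0$ gives $|u|+|u'|\le1+|c|$.

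(i) Let $x$ and $y$ be the larger and smaller of $|u|,|u'|$. Then $y\le\min\{x,1-x\}+|c|$. Since $\min\{x,1-x\}^2\le(1-x^2)/3$ on $[0,1]$, we have $y^2\le\frac23(1-x^2)+2c^2$. Hence $\Delta\ge(1-x^2)/3\ge(1-x)/3$.

(ii) Now let $x=1-|u|$ and $y=|u'|\le1/4$. Then $1-u^2\ge x$ and $c^2\ge(y-x)_+^2\ge y^2-2xy$. Hence $\Delta\ge y^2+x(1-4y)\ge y^2$. □

### A.2 Proof of Lemma 2

The register has the following property.

**(R)** For each slot of $v_j$, the event that this slot is stored at the end has probability $1/(3M)$ and is independent of $(\xi,\theta_1,\dots,\theta_j)$.

Indeed, the event depends only on register draws made after round $j$, and its probability telescopes to $1/\sum_id_i$.

**YES formulas.** Follow a deterministic satisfying strategy. In round $j$, announce which literal of $v_j$ is false, together with its mark. The true literal's mark has conditional mean zero, so $\Delta_j=0$.

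In the last round, announce $A$, which makes the last term of (1) zero. The stored position $i$ is still uniform, and at least one literal of $K$ is true. Thus $g_iZ$ has conditional mean at most $2/3$, and $Y$ has nonnegative conditional mean.

When $Y=1$, announce this with the probability that leaves $Y$ with mean zero in the absence of an announcement. If there is no such announcement, reveal $X$. The means of $(X,Y,XY)$ are then $(0,1,0)$ or $(\pm1,0,0)$, so $\Delta_{k+1}=0$.

**NO formulas.** Write $\mathcal L=\beta M$. All three parts of (1) are nonnegative.

*Step 1: decode an assignment.* In round $j$, *declare false* the literal whose mark has the larger absolute mean given $\mathcal G_j$. Guess that its mark is the sign of this mean, breaking ties in a fixed way. Let $E_j$ be the event that the guess is wrong.

The quantity $1-(\text{guess})(\text{mark})$ is nonnegative, and is at least one on $E_j$. Lemma 1(i) therefore gives $\Pr(E_j)\le3\mathbb E\Delta_j$, so
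$$\sum_jd_j\Pr(E_j)\le3\beta M.\tag{2}$$

Each existential declaration depends only on earlier random variables and on randomness independent of all the random variables. These declarations thus form a legal randomized strategy, which violates at least $\delta M$ clauses in expectation. For a random variable $v_j$, the declared value is correct outside $E_j$. By (2), the expected number of clauses with all three literals declared false is at least $(\delta-3\beta)M$.

*Step 2: such a clause is often tested.* Call a label $(K',g')$ *exposed* if all literals of $K'$ are declared false and $g'$ lists their guessed marks. For each clause, apply (R) to a slot of its last variable. All three declarations precede the decision to store that slot, and $g$ is independent and uniform. Summing over clauses gives
$$\Pr(A\text{ is exposed})\ge(\delta-3\beta)M\cdot\frac1{3M}\cdot\frac18=\frac{\delta-3\beta}{24}.$$
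By (R) and (2), the stored slot belongs to a wrongly guessed variable with probability at most $\beta$. Outside this event, an exposed $A$ forces $Z=g_i$, and hence $Y=-1/5$.

*Step 3: exposure causes loss.* Let $\widehat A$ be a most likely value of $A$ given $\mathcal G_{k+1}$. The largest entry of a probability vector is at least its sum of squares, so $\Pr(\widehat A\ne A)\le\beta M/H\le\beta/8$. The event $B=\{\widehat A\text{ is exposed}\}$ lies in $\mathcal G_{k+1}$ and satisfies
$$\Pr(B)\ge\delta/24-\beta/4,\qquad\Pr(B,\,Y=1)\le9\beta/8.$$

Let $y=\mathbb E[Y\mid\mathcal G_{k+1}]\ge-1/5$. If $y>-1/10$, then $Y=1$ has conditional probability above $1/12$. Hence $\Pr(B,\,y>-1/10)\le13.5\beta$.

If $y\le-1/10$, Lemma 1(ii) gives $\Delta_{k+1}\ge1/100$. Since $\mathbb E\Delta_{k+1}\le\beta/8$, this case has probability at most $12.5\beta$.

Therefore $\delta/24\le26.25\beta$, that is, $\beta\ge\delta/630$. □

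### A.3 Proof of Lemma 3

Fix $\varsigma$. Let $\tilde p=p*\psi$ on $(r_0,1-r_0)$, where $\psi$ is a smooth even density supported on $[-r_0,r_0]$.

Suppose $\varsigma\tilde p$ were concave for all small $r_0$. Its pointwise limit $\varsigma(p(z-)+p(z+))/2$ would be concave, and hence continuous. The monotone function $p$ would then have no jumps, so $\varsigma p$ would be concave, contrary to assumption. We can therefore fix $r_0$ and a rational $c$ with $\varsigma\tilde p''(c)>0$.

For a small rational $\nu>0$, put $\Lambda=2/(\nu^2|\tilde p''(c)|)$. By Taylor's theorem, there is a rational affine $\varphi$ with
$$|\Lambda\tilde p(c+\nu u)+\varphi(u)-\varsigma u^2|\le\eta/2\qquad(|u|\le1).$$

Given $\alpha$, let $R=\lceil\Lambda/\alpha\rceil$, and let $y_r$ be the $(r-\frac12)/R$ quantile of $\psi$. Since $p$ is monotone with values in $[0,1]$, the average $\frac1R\sum_rp(z+y_r)$ is within $1/R$ of $\tilde p(z)$.

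If each argument moves by at most $2\zeta$, monotonicity keeps this average between its values at $z\pm2\zeta$. The perturbed sum, multiplied by $\alpha$, thus differs from $\Lambda\tilde p(z)$ by at most
$$2\alpha+2\zeta(\Lambda+\alpha)\sup|\tilde p'|.$$

Choose $\alpha$ and $\zeta$ so that, for both signs, this is at most $\eta/2$ and $c\pm(\nu+2\zeta)\in(r_0,1-r_0)$. Finally, set $z_r(u)=c+\nu u+y_r'$, where $y'_r$ is rational and within $\zeta$ of $y_r$. □

### A.4 Proof of Lemma 4

(i) Use $\rho_n(w\mid x,\tau)\propto q_n(x,\tau,w)$, with arbitrary choices at zero mass. By induction, $(x_n,\tau_n,w_n)$ has law $q_n$. Given the revealed condition, a block is independent of earlier blocks. Hence $\bar\kappa_n=\mathbb E[\kappa(\tau_n)\mid x_n,w_n]$. Substituting $b_n=w_n+\bar\kappa_n-\gamma$ gives the three identities.

(ii) Run the flat mechanism, generating each action in two steps. First round $\gamma^*-\bar\kappa_n$ randomly to an adjacent grid point $w_n$ so that
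$$\mathbb E[F(w_n)\mid\mathcal F_n]=F(\gamma^*-\bar\kappa_n).$$
This is possible because $F$ is monotone. Then draw $a_n$ with mean $F(w_n)$. The law of the original process is unchanged.

Let $\mathcal H_n$ consist of $\mathcal F_n$ and $w_1,\dots,w_n$. The likelihood of these margins depends only on the log, so $\mathbb E[\kappa(\tau_n)\mid\mathcal H_n]=\bar\kappa_n$.

Let $\Theta$ be the first condition of the block containing $n$, or a constant in the first block. Form the record $x_n$ from $\Theta$ and the block's earlier margins, actions, and receipts. The laws $q_n$ of $(x_n,\tau_n,w_n)$ form a flow with $J(q)=J$. Since $|w_n+\bar\kappa_n-\gamma^*|\le h$, we also have $C(q)\le C+hN$.

Put $\kappa'_n=\mathbb E[\kappa(\tau_n)\mid\mathcal H_n,\Theta]$. The pair $(x_n,w_n)$ is determined by $(\mathcal H_n,\Theta)$, so Jensen's inequality gives
$$D_\gamma(q)\le(h+|\gamma-\gamma^*|)N+\sum_n\mathbb E\big[F(w_n)|\kappa_n'-\bar\kappa_n|\big].\tag{3}$$
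Terms in the first block vanish, which settles the case $\ell\ge N$.

Given $\mathcal H_n$, the action is independent of $(\Theta,\tau_n)$, and a receipt appears with probability $F(w_n)$. Its mean is $\bar\kappa_n$, or $\kappa_n'$ if $\Theta$ is also given. Receipts lie in $[0,1]$, so Pinsker's inequality yields
$$\mathrm I(\Theta;a_n,o_n\mid\mathcal H_n)\ge2\,\mathbb E\big[F(w_n)(\kappa'_n-\bar\kappa_n)^2\big].$$

Since $\mathcal H_{n+1}$ contains $(\mathcal H_n,a_n,o_n)$, the left sides sum to at most $\ln m$ over a block. At most $N/\ell$ blocks follow the first. By Cauchy–Schwarz, the sum in (3) is at most $\sqrt{N\cdot(N/\ell)(\ln m)/2}$. □

### A.5 Proof of Theorem 1

**(i)** The law of $\tau_n$ does not depend on the mechanism. By Jensen's inequality, $\mathbb Ep(\bar\kappa_n)$ is at most $\mathbb Ep(\kappa(\tau_n))$ for convex $p$, and at most $p(\mathbb E\kappa(\tau_n))$ for concave $p$. Full disclosure and silence attain these bounds.

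**(ii)** *Construction.* Embed the labels in a binary vector space of size $H$. Parseval's identity gives
$$H\sum_e\Pr(A=e\mid\mathcal G)^2=\sum_\chi\mathbb E[\chi(A)\mid\mathcal G]^2,$$
where $\chi$ ranges over the $H$ characters. Therefore
$$\mathcal L=S_0-\sum_{(j,f,\varsigma)}\varsigma\,\mathbb E\big[\mathbb E[f(\theta_j)\mid\mathcal G_j]^2\big],\qquad S_0=3M+2H.$$
The sum has $t=12M+5H\le92M$ *terms*, counted with multiplicity, each with $|f|\le1$ and $\varsigma=\pm1$.

Fix a positive rational $\eta\le\delta/(5\cdot630\cdot92)$, so that $\delta M/630\ge5\eta t$. Apply Lemma 3, and let $R$ be the length of the longer list of maps. Set
$$L=\lceil4\alpha R/(\eta\zeta^2)\rceil,\qquad\epsilon_0=\min\{1,\ \eta\zeta/(2\alpha R)\}.$$

A *pass* of round $j$ has one arrival for each term $(j,f,\varsigma)$ and each map $z_r$ for the sign $\varsigma$. That arrival has cost $z_r(f(\theta_j))$. Round $j$ consists of $L$ passes, during which $\theta_j$ stays fixed. The condition at arrival $n$ is $(n,\theta_j)$. Thus $N\le LRt$, $N=\Theta(M)$, and $m=O(M^2)$.

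Define
$$\Phi=\frac\alpha LJ+\sum_{\text{terms}}\mathbb E\varphi(f(\theta_j))-S_0,$$
where each term uses the $\varphi$ for its sign. The sum is computable and does not depend on the mechanism. Choose $q_{\min}$ so that $J=q_{\min}N$ corresponds to $\Phi=-\eta t$.

*YES formulas.* Make the zero loss disclosure of each round at its first arrival. Lemma 3 gives $\Phi\ge-\eta t$, so $J\ge q_{\min}N$.

*NO formulas.* Fix any mechanism. Let $\mathcal G_j^i$ be the log $\mathcal F_n$ at the last arrival of pass $i$ in round $j$, and let $\mathcal G^0_j$ be trivial. For each $i\ge1$, the sequence $(\mathcal G_j^i)_j$ is a disclosure. Call its loss $\mathcal L_i$.

For a given term, put $u_i=\mathbb E[f(\theta_j)\mid\mathcal G_j^i]$. This bounded martingale satisfies $\sum_i\mathbb E(u_i-u_{i-1})^2\le1$.

An arrival $n$ for this term in pass $i$ has $\mathcal G_j^{i-1}\subseteq\mathcal F_n\subseteq\mathcal G_j^i$. Since $z_r$ is 1-Lipschitz,
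$$\mathbb E(\bar\kappa_n-z_r(u_i))^2\le\mathbb E(u_i-u_{i-1})^2.$$
By monotonicity, the participation probability $\pi_n$ satisfies
$$\pi_n\le p(z_r(u_i)-\zeta)+\mathbf 1\{|\bar\kappa_n-z_r(u_i)|>\zeta/2\}+\pi_n\mathbf 1\{b_n>\zeta/2\}.$$

Take expectations and sum over arrivals. Applying Lemma 3, Chebyshev's inequality, and Markov's inequality to the three parts gives
$$\Phi\le-\frac1L\sum_{i=1}^L\mathcal L_i+\eta t+\frac\alpha L\Big(\frac{4Rt}{\zeta^2}+\frac{2D^+}\zeta\Big).\tag{4}$$
If $D^+\le\epsilon_0N$, the last term is at most $2\eta t$. Lemma 2 gives $\mathcal L_i\ge5\eta t$, so $\Phi\le-2\eta t$. Hence
$$J\le q_{\min}N-\eta tL/\alpha\le(q_{\min}-\epsilon_0)N.$$

*Payments.* Under silence, $A$ is uniform, so every $\mathcal L_i\ge7M$ for any formula. By (4), silence has $J\le(q_{\min}-\epsilon_0)N$. In particular, $q_{\min}\ge\epsilon_0$.

For a YES formula, a public lottery between silence and the mechanism above gives $J=q_{\min}N$ exactly. Thus $C^*\le\gamma q_{\min}N$.

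For a NO formula, a flat reward $\gamma'\le\gamma+\epsilon_0$ is a constant adjustment with $D^+\le\epsilon_0N$, so it misses the target. Thus $C^*\ge(\gamma+\epsilon_0)q_{\min}N$.

**(iii)** Take $\ell=N$ and a constant $h\le\epsilon_0^2/8$. Let $G$ be the maximum of $J(q)-2D_\gamma(q)/\epsilon_0$ over flows.

In the YES case, Lemma 4(ii) gives $G\ge(q_{\min}-\epsilon_0/4)N$. In the NO case, Lemma 4(i) gives $G\le(q_{\min}-\epsilon_0)N$. Here we use that flows with $D_\gamma>\epsilon_0N$ have negative objective, and that silence shows $q_{\min}\ge\epsilon_0$.

Rounding the rules $\rho_n$ and the values of $F$ to $r$ bits changes each $q_n$ by $O(N2^{-r})$ in $\ell_1$. So $r=O(\log N)$ bits determine $G$ within $\epsilon_0N/8$.

The objective is a sum over nodes of the record tree. The optimum below a node depends only on the vector of condition masses entering it, which has polynomial bit length. A depth-first recursion that tries every rounded rule at each node has depth $N$ and uses polynomial space. □

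### A.6 Proof of Corollary 1

Use Theorem 1(ii) with threshold clients and $\gamma=1/2$. Restart the chain independently after every $N$ arrivals, and delete unreachable conditions. The resulting chain is irreducible. Conditional on the earlier log, play within any cycle is a mechanism for the original instance.

**Discounted value.** Take discount factor $1-\epsilon_0/(4N)$. The normalized weights within a cycle lie within a factor $1\pm\epsilon_0/3$ of $1/N$. The value is therefore at least $q_{\min}-\epsilon_0/3$ in the YES case, and at most $q_{\min}-2\epsilon_0/3$ in the NO case.

**Markov chain games.** The informed player chooses $a\in\{0,1\}$, the opponent chooses $y\in\{0,1\}$, and the payoff is
$$a-\tfrac2{\epsilon_0}\,a\,y\,\big(\kappa(\tau)-\tfrac12\big).$$

In the YES case, the informed player simulates the flat mechanism and plays the clients' actions. Then $\mathbb E[a_n(\kappa(\tau_n)-\frac12)\mid\text{past actions}]\le0$, which guarantees $q_{\min}$.

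In the NO case, fix any informed strategy. Let the opponent play $y_n=1$ exactly when that conditional mean is positive. Consider the mechanism that signals $a_n$, with $b_n=(\bar\kappa_n-\frac12)_+$ after signal $1$ and $b_n=-1$ after signal $0$. The expected payoff in a cycle equals $J-2D/\epsilon_0$ for this mechanism, which is at most $(q_{\min}-\epsilon_0)N$.

Dividing payoffs by $1+1/\epsilon_0$ preserves a constant gap. □

### A.7 Proof of Theorem 2

It is undecidable whether a rational probabilistic automaton over $\{0,1\}$ accepts some nonempty word with probability greater than $1/2$ (Paz, 1971; Blondel & Canterini, 2003). Call such a word *bad*.

Build a chain with cycles of five arrivals. Each cycle draws independent fair bits $B,S$ and a fair sign $X$, and the automaton reads $B$. The reward is $1/2$ and the cost is $1/2-r/8$, where $r$ takes the successive values
$$-B,\qquad-S,\qquad S\big(\mathbf 1\{\text{rejecting}\}-(1+X)\mathbf 1\{\text{accepting}\}\big),\qquad-X,\qquad-X.$$
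A client participates exactly when the posterior mean of $r$ is nonnegative. If $S=1$, the automaton is reset after the cycle. The chain is irreducible on its reachable conditions.

Under any policy, the five participation probabilities are at most $\frac12,\frac12,1,1,1$. A greedy policy reveals exactly $B$ and then exactly $S$. If $S=0$, it stays silent for the rest of the cycle. If $S=1$, the third arrival has mean $1-2\pi$, where $\pi$ is the acceptance probability of the word read since the last reset. So if there is no bad word, greedy attains all five bounds and is optimal.

Suppose a bad word exists. With positive probability, greedy reaches a third arrival with $S=1$ and $d=2\pi-1>0$. It then discourages participation on mass $d/2$, taken entirely from accepting conditions with $X=1$. That message also loses the next two clients. The discounted loss is
$$\tfrac d2\big(1+\tfrac23+\tfrac49\big)=\tfrac{19}{18}d.$$

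The server can instead discourage mass $d\le\pi$ of accepting conditions, independently of $X$. The other message then has mean zero, and $X$ stays fair after both messages. The loss is only $d$. The automaton is then reset, so later payoffs are unaffected. Hence no greedy policy is optimal. □

### A.8 Proof of Theorem 3

Take any feasible flat mechanism and a grid reward within $h$ of its reward. Lemma 4(ii) gives a flow with $J(q)\ge q_{\min}N$, $C(q)\le C+hN$, and $D_\gamma(q)\le(2h+\epsilon/2)N=\epsilon N$. Thus a report of infeasibility is correct. Otherwise Lemma 4(i) gives the stated guarantees.

There are at most $m(|\mathcal W|(|\mathcal O|+1))^\ell$ records per arrival, and $|\mathcal W|=O(1/\epsilon)$. This gives the running time.

If $F$ is known to $r$ bits, a stepwise coupling shows that $J(q)$, $C(q)$, and $D_\gamma(q)$ change by $O(N^22^{-r})$ under any fixed rule $\rho$. Relaxing the constraints by this amount proves the precision remark.

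In the fully audited exogenous case, omit actions from the record and replace the factor $F(w)$ in $D_\gamma$ by one. A receipt now appears with probability one, so the proof of Lemma 4 gives $\mathbb E\sum_n|b_n|\le\epsilon N$.

Conditions, margins, and receipts no longer depend on actions. Deleting the adjustments therefore preserves all posteriors and changes $J$ by at most $L_p\epsilon N$. The new payment is at most
$$\gamma J+L_p\epsilon N\le C+(1+L_p)\epsilon N\le C^*+(2+L_p)\epsilon N.\qquad\square$$

### A.9 Proof of Theorem 4

Start from the threshold instance of Theorem 1(ii), and call its target $q_0$. Replace $\kappa$ by $\frac12+\nu(\kappa-\frac12)$, where $\nu=\Theta(N^{-1/2})$ is rational and $N\nu^2\le\epsilon_0\zeta^2$. Receipts are bits with the new cost as their mean. Threshold decisions are unchanged if adjustments are also scaled by $\nu$.

In the NO case, an opaque server could generate and publish the receipts itself. Hence every audited mechanism with $D\le\nu\epsilon_0N$ has $J\le(q_0-\epsilon_0)N$.

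In the YES case, send the signals from A.5 and ignore the receipts. Given the conditions, each potential receipt has relative entropy at most $\nu^2$ from a fair bit. All receipts together therefore have mutual information at most $N\nu^2$ with the conditions and signals.

By Pinsker's inequality, receipts shift each posterior mean of the unscaled cost by at most $N\nu^2/2$ in mean square. A shift above $\zeta$ thus has probability at most $\epsilon_0/2$. Lemma 3 tolerates smaller shifts, so $J\ge(q_0-\epsilon_0/2)N$.

(i) Set $q_{\min}=q_0-\epsilon_0/2$, and take $\epsilon=\Theta(N^{-1/2})$ with $\epsilon\le\nu\epsilon_0$. A correct algorithm must return a mechanism in the YES case and report infeasibility in the NO case. This proves PSPACE-hardness.

Now restrict to formulas with only existential variables. Under ETH, sparsification (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007) rule out time $2^{O(M^{1-c'})}$ for their constant gap problem, for every $c'>0$. Our instances have $N=\Theta(M)$ and $I=\mathrm{poly}(M)$. Time $I^{O(\epsilon^{-2+c})}$ would therefore be $2^{O(M^{1-c/2}\log M)}$, a contradiction.

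(ii) Run $T$ independent copies in sequence, storing the participation count in the condition. Append $\lceil2TN/\epsilon\rceil$ arrivals. Their cost is $1/4$ if the count is at least $(q_0-\frac34\epsilon_0)TN$, and $3/4$ otherwise.

The log determines the count, so the appended clients participate exactly when this test is passed. Given the preceding log, each copy has expected count at most $(q_0-\epsilon_0)N$ in the NO case. In the YES case, the mechanism above achieves at least $(q_0-\epsilon_0/2)N$.

By the Azuma–Hoeffding inequality, the test errs with probability at most $e^{-T\epsilon_0^2/8}$, which is at most $\epsilon/2$ for a constant $T$. The copies make up at most an $\epsilon/2$ fraction of the new horizon. The participation rate is therefore at least $1-\epsilon$ in the YES case and at most $\epsilon$ in the NO case. □
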